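# Convergence of distribution matching distillation: mode-collapse traps and a sharp fine-scale threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution matching distillation (DMD) trains a one-step generator by minimizing a reverse Kullback–Leibler divergence averaged over noise levels. We ask which weightings of these levels make the objective free of traps when scores are exact and the generator is unconstrained. The answer depends on one number, $\kappa=\int s^{-1}w(\mathrm ds)$, where $w$ is the weighting of the noise variance $s$. If $\kappa$ is finite, training fails on an open set of teachers and initializations: the student can keep almost all its mass, forever, where the teacher has almost none. If $\kappa$ is infinite, there is no spurious local minimum, and proximal training converges from every initialization to every bounded teacher with rectifiably connected support. The convergence is exponential for non-degenerate densities when $w$ has a density bounded below near zero noise.

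## 1 Introduction

A diffusion model needs many network evaluations to produce a sample. Distillation transfers its distribution to a student that needs only one. A leading approach, developed as variational score distillation [2], Diff-Instruct [3] and DMD [4], adds noise to the student's samples and moves them along the difference between the teacher's score and the student's score. The update is averaged over a wide range of noise levels.

Students trained in this way often lose diversity [6, 7], and the cause is unclear. Large noise merges distant modes, which has been argued to make the objective mass-covering [5]. Collapse might then come only from the networks or from score errors. The objective is also convex in the student's law, which suggests the same conclusion. We therefore study the following problem.

> *With exact scores and an unconstrained generator, for which noise weightings is the DMD objective free of traps?*

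Our starting point is the analysis of drifting models by Stéphanovitch and Aamari [1]. They show that a fixed bandwidth hides high-frequency discrepancies. They also show that averaging over a continuum of bandwidths, each normalized by its variance, restores local exponential convergence. We prove an analogous dichotomy for DMD, with an exact and global criterion, and use their scale-averaging identity to obtain a rate.

**Theorem 1 (Informal).** *The DMD objective has no spurious local minima, and its proximal scheme always converges to the teacher, if and only if the weighting satisfies $\int s^{-1}w(\mathrm ds)=\infty$. When this fails, both the gradient flow and the proximal scheme admit robust and almost complete mode collapse.*

For weights $s^p\,\mathrm ds$ near zero, the criterion reads $p\le0$. The uniform average of [1] thus lies exactly at the threshold. Every schedule with a smallest noise level, including that of [4], lies on the wrong side.

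### 1.1 The DMD algorithm and its population limit

#### 1.1.1 The finite-sample step

At each iteration the generator produces samples $X_i$. One draws variances $s_i$ and standard Gaussian vectors $Z_i$, and evaluates two score networks at $X_i+\sqrt{s_i}Z_i$. The first is the teacher, and the second is fitted to the current student. The generator is then updated so that $X_i$ moves along their difference. Variance-preserving and flow-matching schedules reduce to this form by rescaling the noisy sample. We leave aside auxiliary losses and sample-dependent normalizations.

#### 1.1.2 The population version

Let $P_s$ denote convolution with $\mathcal N(0,sI)$, and write $\mu_s=P_s\mu$. A *weighting* is a probability measure $w$ on $(0,\infty)$. We always assume that it is multiscale, meaning that its support contains two variances whose ratio exceeds $5$. Practical schedules span several orders of magnitude.

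For a student $\rho$ and a teacher $\pi$, define the energy and the *stiffness*
$$
F(\rho\mid\pi)=\int \mathrm{KL}(\rho_s\mid\pi_s)\,w(\mathrm ds),\qquad \kappa=\int\frac{w(\mathrm ds)}s .
$$
Let $\hat x^\mu_s(y)=y+s\nabla\log\mu_s(y)$ be the posterior mean of $X\sim\mu$ given $X+\sqrt sZ=y$. The expected DMD update is
$$
v[\rho,\pi](x)=\int\mathbb E\big[(\hat x_s^\pi-\hat x_s^\rho)(x+\sqrt sZ)\big]\frac{w(\mathrm ds)}s. \tag{1}
$$
This is the negative Wasserstein gradient of $F(\cdot\mid\pi)$. For two Dirac masses it is a spring force of stiffness $\kappa$.

When $\kappa<\infty$, a *DMD flow* is a process with $C^1$ paths such that
$$
\dot X^t=v[\rho^t,\pi](X^t),\qquad \rho^t=\mathrm{Law}(X^t).
$$
For any $\kappa$, the *proximal scheme* with step $\tau>0$ is the implicit discretization of [8]:
$$
\rho^{k+1}\in\operatorname*{arg\,min}_{\rho}\Big\{F(\rho\mid\pi)+\frac1{2\tau}W_2^2(\rho,\rho^k)\Big\}.
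$$
Both exist for all times (Appendix A). Our statements concern every solution, so uniqueness is not needed.

A *local minimizer* is a law of finite energy that minimizes $F(\cdot\mid\pi)$ on some $W_\infty$-ball around itself. In other words, no uniformly small displacement of the samples lowers the energy. It is *spurious* if it differs from $\pi$. This notion of locality goes back to [9].

#### 1.1.3 Notation

The space $\mathcal P_2$ of laws with finite second moment carries the Wasserstein distance $W_2$. We write $\mathcal P(\Omega)$ for the laws on $\Omega$ and $\mu(\cdot\mid B)$ for a conditional law. A teacher is *admissible* if its support $\Omega$ is compact and any two points of $\Omega$ are joined by a rectifiable curve in $\Omega$. No density is required. Positive constants $c,C$ may vary between occurrences.

### 1.2 Contributions and paper organization

#### 1.2.1 Main results

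**Finite stiffness creates traps.** For every weighting with $\kappa<\infty$, Theorem 2 gives an event of teacher probability at most 2% on which the student keeps at least 97% of its mass at all times. The teacher and the initialization may both be perturbed. The result covers weightings that reach zero noise, however slowly the integral defining $\kappa$ converges.

**Infinite stiffness removes them.** Theorem 3 excludes spurious local minimizers and proves global convergence of the proximal scheme for every step size. Theorem 4 gives an exponential rate. Neither result restricts the large noise levels or assumes smoothness or log-concavity.

#### 1.2.2 Related work

The gradient-flow interpretation appears in [2, 6]. The closest analysis is by Kim et al. [6]. They give a failure case showing that the flow need not converge from every initialization, and they recover convergence by adding a sufficiently strong transport term. Our failures hold on open sets for all weightings of finite stiffness, and our convergence results add no term to the objective. We know of no earlier necessary and sufficient condition on the weighting.

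The field in [1] lacks the outer expectation in (1) and is not a Wasserstein gradient. Its convergence theory is local around a uniform or Gaussian law. We share with that work the use of a symmetric high-frequency mode as a hard instance, and take from it the identity obtained by integrating the heat generator over scales.

Related questions have been studied for kernel discrepancies [10]. The Coulomb discrepancy has no spurious local minima [11], and its flow converges exponentially for non-degenerate densities [11, 12]. Energy kernels are treated in [13], and stable spurious critical points of the sliced-Wasserstein loss in [14]. The kernel arguments use a potential that is linear in $\rho-\pi$, which DMD does not have. For the unsmoothed divergence, the proximal scheme converges exponentially under a log-Sobolev inequality; see [15].

We also use three classical tools: the noise sensitivity of parity [16], Minty's parametrization of monotone sets [17], and heat-semigroup estimates of transport costs, as in [18].

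**Organization.** Section 2 presents the traps and Section 3 the convergence results. Section 4 lists what remains open. The proofs are in the appendices.

## 2 Mode collapse under finite stiffness

### 2.1 An open set of traps

Let $E_n=\{x\in\mathbb R^n:x_1\cdots x_n>0\}$.

**Theorem 2 (Finite stiffness permits almost complete collapse).** *Let $\kappa<\infty$ and $0<\eta<1/5$. There exist $n\ge1$, $\tau_0>0$ and nonempty open sets $\mathcal T,\mathcal I\subset\mathcal P_2(\mathbb R^n)$ such that every teacher $\pi\in\mathcal T$ satisfies $\pi(E_n)\le2\eta$ and the following.*

1. *Every DMD flow started in $\mathcal I$ satisfies $\rho^t(E_n)\ge1-3\eta$ for all $t\ge0$. The same holds along every proximal sequence started in $\mathcal I$ with $\tau\le\tau_0$.*
2. *The energy $F(\cdot\mid\pi)$ has a local minimizer $\rho$ with $\rho(E_n)=1-2\eta$.*

The proof is in Appendix B. Since $\mathcal T$ and $\mathcal I$ are open, they contain finite Gaussian mixtures as well as smooth positive densities on a ball. The failure is therefore not caused by exact symmetry or by a singular initialization.

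### 2.2 Fourier intuition

Place the modes near the vertices $\sigma\in\{\pm1\}^n$ of a cube. Let their masses and distances from the origin depend only on the parity $\chi(\sigma)=\prod_j\sigma_j$, the highest Fourier character of the cube. Even vertices lie slightly farther out. The student favors them, while the teacher favors odd vertices.

Noise damps $\chi$ by a product of $n$ factors, so parity becomes invisible above a sharp noise level $s_*$. The scales then split into two groups.

* For $s>s_*$, the student looks like a slightly dilated teacher. These scales push each student mode inward. They also compress it, because the potential they generate is convex near the mode.
* For $s<s_*$, both denoisers identify the vertex. These scales tie the student mode to the matching teacher mode with a force that is nearly constant in space.

If the teacher's modes sit slightly outside the student's, the two forces cancel and the compression remains. Each student mode then lies at the bottom of a well, and no mass can pass between modes.

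## 3 Fine-scale averaging restores global convergence

### 3.1 Intuition: scale averaging makes holes infinitely costly

Mix a fraction $\theta$ of the teacher into the student, giving $\mu=(1-\theta)\rho+\theta\pi$. The transport cost is $O(\theta)$. By identity (3) below, the energy drops by at least
$$
\theta\big[F(\rho\mid\pi)+F(\pi\mid\mu)\big].
$$
The second term is a *forward* divergence. If the student misses a ball of radius $r$ charged by the teacher, then as $\theta\to0$ scale $s$ contributes an amount of order $r^2/s$ to it. These contributions have infinite sum exactly when $\kappa=\infty$.

Once there are no holes, mass can be relayed in short and cheap moves. A rate then comes from the scale-averaging identity of [1], which in our convention reads
$$
\int_0^S\Delta P_{2s}\,\mathrm ds=P_{2S}-I. \tag{2}
$$
It lets the energy control $\rho-\pi$ against $H^1$ test functions with no loss at high frequency.

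### 3.2 Global convergence and the sharp threshold

**Theorem 3 (Global convergence).** *Let $\kappa=\infty$ and let $\pi$ be admissible. Then $\pi$ is the only local minimizer of $F(\cdot\mid\pi)$. For every $\tau>0$ and $\rho^0\in\mathcal P_2$, every proximal sequence satisfies*
$$
F(\rho^k\mid\pi)\to0,\qquad W_2(\rho^k,\pi)\to0.
$$

The proof is in Appendix C.1. The set $\mathcal T$ of Theorem 2 contains admissible teachers, so the two results give the precise form of Theorem 1.

**Corollary 1.** *For a weighting $w$, the following are equivalent.*

1. *$\kappa=\infty$.*
2. *In every dimension, no admissible teacher has a spurious local minimizer.*
3. *In every dimension, the proximal scheme converges to the teacher for all admissible teachers, initial laws and step sizes.*

### 3.3 Global exponential convergence

**Theorem 4 (Exponential convergence).** *Suppose that $w(\mathrm ds)\ge w_0\,\mathrm ds$ on $(0,S)$, with $w_0,S>0$. Let $\pi$ be supported on a convex body $\Omega\subset\mathbb R^d$, with density between $1/\Lambda$ and $\Lambda$ there. For every $\tau>0$ there is $c=c(\Omega,\Lambda,w_0,S,\tau)\in(0,1)$ such that every proximal sequence satisfies*
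$$
F(\rho^k\mid\pi)\le(1-c)^{k-1}\,\frac{W_2^2(\rho^0,\pi)}{2\tau},\qquad k\ge1.
$$
*Moreover, $W_1(\rho^k,\pi)\le CF(\rho^k\mid\pi)^{1/4}$ for $k\ge1$.*

The proof is in Appendix C.2. The teacher may be discontinuous and multimodal, and the student may start from a single point. The rate does not depend on how the remaining mass of $w$ is distributed.

## 4 Conclusion and future directions

Mode collapse can be a property of the DMD objective itself. Whether it is depends only on the behavior of the weighting at zero noise: no amount of large noise removes all traps, while infinite stiffness does.

**Continuous time.** Our rate in Theorem 4 deteriorates faster than $\tau$ as $\tau\to0$. We therefore do not prove convergence of the gradient flow when $\kappa=\infty$. Our results exclude spurious local minima in that regime, but not convergence to saddle points.

**From the population dynamics to training.** The dimension in Theorem 2 is large and has not been optimized. We also do not estimate how often standard initializations enter a trap. Finally, infinite stiffness requires scores at arbitrarily small noise, and the effect of score errors there remains to be understood.

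## Appendix A. Existence and basic identities

For $\mu=(1-\theta)\rho+\theta\nu$ with $0<\theta<1$, splitting the logarithms at each scale gives
$$
F(\mu\mid\pi)+(1-\theta)F(\rho\mid\mu)+\theta F(\nu\mid\mu)=(1-\theta)F(\rho\mid\pi)+\theta F(\nu\mid\pi). \tag{3}
$$
Here $F(\rho\mid\mu)\le\log\frac1{1-\theta}$ and $F(\nu\mid\mu)\le\log\frac1\theta$. In particular, a mixture has finite energy exactly when its components do.

By Fatou's lemma, $F(\cdot\mid\pi)$ is weakly lower semicontinuous. It vanishes only at $\pi$. Since closed $W_2$-balls are weakly compact, proximal steps exist.

**Lemma 1 (Calculus at finite stiffness).** *Let $\kappa<\infty$, and let all laws belong to $\mathcal P_2$.*

*(a) If $\rho$ and $\pi$ give mass at least $1/2$ to $B(0,R)$, then $|v[\rho,\pi](x)|\le C(1+R+|x|)$. The field is jointly continuous in $(\rho,\pi,x)$ for weak convergence of the laws.*

*(b) $F$ is finite and continuous on $\mathcal P_2\times\mathcal P_2$.*

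*(c) We have $v[\rho,\pi]=-\nabla\phi[\rho,\pi]$ for a potential satisfying*
$$
F(\mu\mid\pi)\ge F(\rho\mid\pi)+\int\phi[\rho,\pi]\,\mathrm d(\mu-\rho).
$$

*(d) The map $X\mapsto F(\mathrm{Law}\,X\mid\pi)$ is differentiable on $L^2$, with gradient $-v[\mathrm{Law}\,X,\pi](X)$. DMD flows exist, and the energy is nonincreasing along each of them. An optimal coupling of consecutive proximal iterates satisfies*
$$
X^{k+1}=X^k+\tau v[\rho^{k+1},\pi](X^{k+1}). \tag{4}
$$

*Proof.* (a) Jensen's inequality under the posterior gives
$$
\frac{|\hat x^\rho_s(y)-y|^2}{2s}\le-\log\int e^{-|x-y|^2/2s}\,\mathrm d\rho(x)\le\frac{(|y|+R)^2}{2s}+\log2 .
$$
Since $\int(1+\sqrt s)s^{-1}w(\mathrm ds)<\infty$, the bound follows. Dominated convergence gives continuity.

(b) For fixed $s$, the functions $\log\rho_s$ and $\log\pi_s$ converge locally uniformly under weak convergence, with a uniform quadratic bound. Thus $\mathrm{KL}(\rho_s\mid\pi_s)$ is $W_2$-continuous. By joint convexity it is at most $W_2^2(\rho,\pi)/2s$, so dominated convergence applies.

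(c) Put $\psi_s=\log(\rho_s/\pi_s)$ and $\phi(x)=\int[P_s\psi_s(x)-P_s\psi_s(0)]\,w(\mathrm ds)$. Then integrate the identity
$$
\mathrm{KL}(\mu_s\mid\pi_s)-\mathrm{KL}(\rho_s\mid\pi_s)=\int P_s\psi_s\,\mathrm d(\mu-\rho)+\mathrm{KL}(\mu_s\mid\rho_s).
$$

(d) Applying (c) in both directions bounds the increment of $F$ from above and below. By (a), the two bounds agree to first order in $L^2$, which gives the gradient. Equation (4) is the first-order condition of the proximal step.

By (a) and Gronwall's lemma, the Euler polygons for the flow satisfy $|X^t|+|\dot X^t|\le C_T(1+|X^0|)$ on $[0,T]$. Their laws on path space are therefore tight, and continuity of $v$ makes any limit a DMD flow. Every flow obeys the same bound and is thus $C^1$ in $L^2$. Hence $\frac{\mathrm d}{\mathrm dt}F(\rho^t\mid\pi)=-\mathbb E|\dot X^t|^2$. ∎

## Appendix B. Proof of the mode-collapse theorem

### B.1 Proof strategy

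We say that $\rho^*=\sum_im_i\delta_{x_i}$ *sits in wells* for $\pi^*$ if $\phi[\rho^*,\pi^*]$ is $C^2$ near each $x_i$, with zero gradient and positive definite Hessian at $x_i$. Section B.2 shows that wells trap the dynamics. Section B.3 estimates the denoisers of laws on a perturbed cube, and Section B.4 uses these estimates to build wells. Throughout, $\kappa<\infty$.

### B.2 Wells trap the dynamics

**Lemma 2.** *Suppose that $\rho^*$ sits in wells for $\pi^*$. For all small $r,\gamma>0$ there are $\zeta,\tau_0>0$ such that the following holds whenever $W_2(\pi,\pi^*)<\zeta$ and $W_2(\rho^0,\rho^*)<\zeta$.*

*Every flow, and every proximal sequence with $\tau\le\tau_0$, keeps mass at least $1-\gamma$ in $K=\bigcup_i\bar B(x_i,r)$. Moreover, $F(\cdot\mid\pi)$ has a local minimizer giving mass $m_i$ to each $\bar B(x_i,r)$.*

*Proof.* Write $\phi^*=\phi[\rho^*,\pi^*]$. Take $r$ so small that the balls $\bar B(x_i,2r)$ are disjoint and $\nabla^2\phi^*\succeq cI$ on them. The distance $\mathsf d(\mu,\nu)=\inf\mathbb E\min(|X-Y|,1)$, with the infimum over couplings, metrizes weak convergence. By Lemma 1(a), there is $b>0$ such that
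$$
(x-x_i)\cdot v[\rho,\pi](x)<0\qquad\text{for }r/2\le|x-x_i|\le2r, \tag{5}
$$
whenever $\mathsf d(\rho,\rho^*)\le3b$ and $\mathsf d(\pi,\pi^*)\le3b$. After decreasing $b$, these fields also satisfy $|v(x)|\le C(1+|x|)$.

**Step 1: low energy forces proximity.** Couple $X^0$ optimally with $X^*\sim\rho^*$, and let $A=\{|X^0-X^*|<r\}$. Then $\mathbb P(A^c)\le\zeta^2/r^2$. We claim that for small $\zeta$, any $X\sim\rho$ satisfies
$$
F(\rho\mid\pi)\le F(\rho^0\mid\pi)\ \text{ and }\ |X-X^*|\le r\text{ on }A\quad\Longrightarrow\quad\mathsf d(\rho,\rho^*)\le b. \tag{6}
$$
Let $\rho^A\in\mathcal P(K)$ be the law of $X$ given $A$. By (3), Lemma 1(b) and compactness of $\mathcal P(K)$,
$$
F(\rho^A\mid\pi^*)\le F(\rho\mid\pi)+o(1)\le F(\rho^*\mid\pi^*)+o(1),
$$
uniformly as $\zeta\to0$. Lemma 1(c) then gives
$$
\tfrac c2\,\mathbb E\big[|X-X^*|^2\mid A\big]-C\,\mathbb P(A^c)\le\int\phi^*\,\mathrm d(\rho^A-\rho^*)\le o(1),
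$$
which proves (6).

**Step 2: the flow.** Until the first time at which $\mathsf d(\rho^t,\rho^*)=3b$, inequality (5) keeps $|X^t-X^*|\le r$ on $A$. By (6), that time never comes. It remains to take $\zeta^2\le\gamma r^2$.

**Step 3: the proximal scheme.** Glue optimal couplings of consecutive iterates, and suppose that $|X^k-X^*|\le r$ on $A$. For small $\tau_0$ we have
$$
W_2^2(\rho^{k+1},\rho^k)\le2\tau F(\rho^0\mid\pi)\le b^2.
$$
Together with (6), this shows that (5) applies to $\rho^{k+1}$. For small $\tau_0$, equation (4) also gives $|X^{k+1}-X^k|\le r$ on $A$.

If $r<|X^{k+1}-X^*|\le2r$, then (4) and (5) give $|X^{k+1}-X^*|^2<r|X^{k+1}-X^*|$, a contradiction. This closes the induction.

**Step 4: the local minimizer.** Let $\hat\rho$ minimize $F(\cdot\mid\pi)$ on the compact set $\mathcal C$ of laws giving mass $m_i$ to each $\bar B(x_i,r)$. By (6) with $\rho^0=\rho^*$, inequality (5) applies to $\hat\rho$. If $\hat\rho$ had mass at distance at least $r/2$ from the centers, moving it inward would lower the energy, by Lemma 1(d). Hence $\mathcal C$ contains the $W_\infty$-ball of radius $r/2$ around $\hat\rho$. ∎

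### B.3 Denoising on a perturbed cube

Since $w$ is multiscale, we can fix $s_*$ such that $w$ charges both $(0,s_*)$ and $(5s_*,\infty)$, but not $\{s_*\}$. Set
$$
\varepsilon=n^{-3/4},\qquad a^2=2s_*\log n,\qquad\lambda=\lambda(s)=a^2/s .
$$
We measure lengths in units of $a$, so that level $s$ has noise variance $1/\lambda$. Consider the laws
$$
\mu=2^{1-n}\sum_{\sigma\in\{\pm1\}^n}m_{\chi(\sigma)}\,\delta_{r_{\chi(\sigma)}\sigma},\qquad r_\pm=1+\varepsilon u_\pm, \tag{7}
$$
where $m_\pm\ge\eta$, $m_++m_-=1$ and $|u_\pm|\le3$. Put
$$
\bar u=m_+u_++m_-u_-,\qquad V=m_+m_-(u_+-u_-)^2 .
$$
Fix $x=r_0\mathbf 1$ with $|r_0-1|\le3\varepsilon$. Let $Y=x+Z/\sqrt\lambda$ and $U=\lambda Y$. The coordinates $U_j$ are independent with law $\mathcal N(\lambda r_0,\lambda)$. Write $\langle\cdot\rangle$, $\mathrm{Var}$ and $\mathrm{Cov}$ for posterior moments given $Y$ under the prior $\mu$, and define
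$$
\mathcal M=\mathbb E[\langle X_1\rangle-\tanh U_1],\qquad
\mathcal D=\mathbb E[\mathrm{Var}(X_1)-\operatorname{sech}^2U_1],\qquad
\mathcal Q=\mathbb E\,\mathrm{Cov}(X_1,X_2).
$$

The response of a single coordinate to a dilation is described by
$$
f(y)=\partial_r\big(r\tanh ry\big)\big|_{r=1}=\tanh y+y\operatorname{sech}^2y,\qquad h(\lambda)=\mathbb Ef'(\lambda+\sqrt\lambda Z_1).
$$
The function $f'$ is even, and $f'(y)\cosh y=2(y\operatorname{sech}y)'$. Symmetrizing and integrating by parts gives
$$
h(\lambda)=\frac{2e^{-\lambda/2}}{\lambda\sqrt{2\pi\lambda}}\int_{\mathbb R}y^2\operatorname{sech}(y)\,e^{-y^2/2\lambda}\,\mathrm dy>0. \tag{8}
$$

**Lemma 3 (Scale estimates).** *As $n\to\infty$, the following hold uniformly in $m_\pm,u_\pm,r_0$. Limits are taken at fixed $s$.*

*(i) $|\mathcal M|\le C\varepsilon$ for all $s$. The ratio $\mathcal M/\varepsilon$ tends to $\bar u$ if $s>s_*$, and to $u_+$ if $s<s_*$.*

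*(ii) For $s\ge s_*/5$, $|\mathcal Q|\le C\varepsilon^2$. In this range $\mathcal Q/\varepsilon^2$ tends to $V$ if $s>s_*$, and to $0$ if $s<s_*$.*

*(iii) Uniformly for $s\ge s_*/5$, $\mathcal D=\varepsilon\bar u\,h(\lambda)\mathbf 1_{\{s\ge2s_*\}}+O(n^{-1}\log^2n)$.*

*(iv) For $s<s_*/5$, $|\mathcal D|+|\mathcal Q|\le Ce^{-\lambda/3}$.*

*Proof.* **Step 1: fine scales identify the vertex.** Let $z=r_+\mathbf 1$, so that $|x-z|\le6n^{-1/4}$. An atom $z'$ with $k\ge1$ negative coordinates satisfies $|z-z'|^2=4k(1+O(n^{-1/2}))$. Its posterior probability is at most the square root of its posterior odds against $z$. The expectation of this square root is at most
$$
\eta^{-1/2}\exp\Big(-\frac\lambda8|z-z'|^2+\frac\lambda2|x-z|\,|z-z'|\Big).
$$
Summing over $z'$ gives
$$
\mathbb E\langle|X-z|^2\rangle\le Cqe^q,\qquad q=n\exp\Big(-\frac\lambda2\big(1-Cn^{-1/4}\big)\Big). \tag{9}
$$
The same bound holds at every point $x$ within $7n^{-1/4}$ of $z$.

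For fixed $s<s_*$ we have $q\to0$. For $s<s_*/5$ we have $\lambda>10\log n$, hence $q\le e^{-\lambda/3}$. Moreover, $1-\tanh y$ and $\operatorname{sech}^2y$ are at most $2e^{-y}$, and $\mathbb Ee^{-U_1}=e^{-\lambda(r_0-1/2)}$. This proves (iv). It also gives $\mathcal M=\varepsilon u_++O(e^{-\lambda/3})$, which is (i) for $s<s_*/5$.

From now on $s\ge s_*/5$, that is, $\lambda\le10\log n$.

**Step 2: an exact formula.** Let $\ell_r(y)=\log\cosh(ry)-\lambda r^2/2$. For $\omega\in\{+,-\}$, set
$$
A_\omega=\sum_j(\ell_{r_\omega}-\ell_1)(U_j),\qquad\Pi_\omega=\prod_j\tanh(r_\omega U_j),\qquad N=\sum_\omega m_\omega e^{A_\omega}(1+\omega\Pi_\omega).
$$
Summing over each parity class shows that
$$
\int e^{U\cdot x'-\lambda|x'|^2/2}\,\mathrm d\mu(x')=N\prod_je^{\ell_1(U_j)} .
$$
The logarithmic derivatives of this expression in $U$ are the posterior cumulants. Therefore
$$
\mathcal M=\mathbb E\,\partial_1\log N,\qquad\mathcal D=\mathbb E\,\partial_{11}\log N,\qquad\mathcal Q=\mathbb E\,\partial_{12}\log N,
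$$
and the three integrands are bounded. The posterior probability of parity $\omega$ is $p_\omega=m_\omega e^{A_\omega}(1+\omega\Pi_\omega)/N$.

Put $g_\omega=\ell_{r_\omega}'-\ell_1'$. Uniformly on $\mathbb R$,
$$
g_\omega=\varepsilon u_\omega f+O(\varepsilon^2),\qquad g_\omega'=\varepsilon u_\omega f'+O(\varepsilon^2).
$$
Thus $A_\omega$ is $C\varepsilon\sqrt{n\lambda}$-Lipschitz in $Z$. Since $\ell_r$ is even, $\mathbb E(\ell_{r_0}-\ell_r)(U_1)$ is the divergence between two symmetric Gaussian mixtures, and it lies in $[0,\lambda(r-r_0)^2/2]$. Hence $|\mathbb EA_\omega|\le Cn\lambda\varepsilon^2$. By Gaussian concentration, the event
$$
\mathcal A=\{|A_+|,|A_-|\le n^{-1/4}\log^2n\}
$$
has probability $1-O(n^{-10})$. The products $\Pi_+$ and $\Pi_-$ have the same sign, so one of $1+\Pi_+$ and $1-\Pi_-$ is at least $1$. Consequently $N\ge\eta/2$ on $\mathcal A$.

**Step 3: parity has a small effect on each coordinate.** Let $T_{j\omega}=|\tanh(r_\omega U_j)|$. For a set of indices $I$, put
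$$
b_I=\sum_\omega\prod_{j\in I}(1-T_{j\omega})\prod_{j\notin I}T_{j\omega}.
$$
Then $|\partial_1\Pi_\omega|+|\partial_{11}\Pi_\omega|\le Cb_1$ and $|\partial_{12}\Pi_\omega|\le Cb_{12}$. Differentiating $\log N$ gives, on $\mathcal A$,
$$
\begin{aligned}
\partial_1\log N&=\textstyle\sum_\omega p_\omega g_\omega(U_1)+O(b_1),\\
\partial_{11}\log N&=\textstyle\sum_\omega p_\omega g'_\omega(U_1)+O(\varepsilon^2+b_1),\\
\partial_{12}\log N&=p_+p_-\,(g_+-g_-)(U_1)\,(g_+-g_-)(U_2)+O(\varepsilon b_1+\varepsilon b_2+b_1b_2+b_{12}).
\end{aligned}
$$
Let $t_\omega=\mathbb ET_{1\omega}$. By independence, each term of $b_1$ has mean $(1-t_\omega)t_\omega^{n-1}\le1/n$. Each term of $b_{12}$ or $b_1b_2$ has mean at most $(1-t)^2t^{n-2}\le4/n^2$, where $t$ is the smallest $t_\omega$ involved in that term. With $\hat u=p_+u_++p_-u_-$, we obtain
$$
\begin{aligned}
\mathcal M&=\varepsilon\,\mathbb E[\hat uf(U_1)]+O(n^{-1}),\\
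\mathcal D&=\varepsilon\,\mathbb E[\hat uf'(U_1)]+O(n^{-1}),\\
\mathcal Q&=\varepsilon^2(u_+-u_-)^2\,\mathbb E[p_+p_-f(U_1)f(U_2)]+O(n^{-7/4}).
\end{aligned} \tag{10}
$$
This gives the bounds in (i) and (ii).

**Step 4: coarse scales do not see parity.** We have
$$
1-t_\omega\ge c\,\mathbb P(|U_1|\le1)\ge c(1+\lambda)^{-1/2}e^{-\lambda/2}.
$$
It follows that
$$
\mathbb E|\Pi_\omega|=t_\omega^n\le\exp\big(-cn^{1-s_*/s}/\sqrt{\log n}\big).
$$
For fixed $s>s_*$, this gives $\mathbb E|p_\omega-m_\omega|\to0$. For fixed $s<s_*$, (9) gives $\mathbb Ep_-\to0$. In both cases $\lambda\to\infty$, so $f(U_j)\to1$ in probability. The limits in (i) and (ii) now follow from (10).

For $s\ge2s_*$, we have the uniform bound $\mathbb E|p_\omega-m_\omega|\le Cn^{-1/4}\log^2n$. Also $\mathbb Ef'(U_1)=h(\lambda)+O(\varepsilon\lambda)$, so (10) gives (iii) in this range.

For $s_*/5\le s<2s_*$, we have $\lambda>\log n$ and $\mathbb E|f'(U_1)|\le C\,\mathbb Ee^{-U_1}\le Cn^{-1/2}$. Then (10) gives $\mathcal D=O(n^{-1})$, which completes (iii). ∎

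### B.4 Completion of the proof of Theorem 2

Choose two laws of the form (7), with a parameter $\beta\in[-2,2]^2$:

| | $m_+$ | $u_+$ | $u_-$ |
|---|---|---|---|
| student $\rho^*$ | $1-2\eta$ | $1$ | $0$ |
| teacher $\pi^*$ | $\eta$ | $1+\beta_+$ | $\beta_-$ |

Put $\delta=1-3\eta$ and $\bar\beta=\eta\beta_++(1-\eta)\beta_-$. Then $\bar u_\rho-\bar u_\pi=\delta-\bar\beta$.

The Hessian of $\phi^*=\phi[\rho^*,\pi^*]$ is $\int\lambda^2\,\mathbb E[\mathrm{Cov}_\rho-\mathrm{Cov}_\pi]\,w(\mathrm ds)$. By (9), this integral converges uniformly near each student atom, so $\phi^*$ is $C^2$ there.

Reflecting one coordinate preserves the family (7) and exchanges the two parity labels. We may therefore reflect a student atom of parity $\omega$ to the positive diagonal and apply Lemma 3. By permutation symmetry, the gradient at this atom is $a^2\varepsilon G_\omega(\beta)\mathbf 1$, and the Hessian has diagonal entries $D_\omega$ and off-diagonal entries $Q_\omega$, where
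$$
G_\omega=\int\frac{\mathcal M_\rho-\mathcal M_\pi}\varepsilon\,\frac{w(\mathrm ds)}s,\quad
D_\omega=\int\lambda^2(\mathcal D_\rho-\mathcal D_\pi)\,w(\mathrm ds),\quad
Q_\omega=\int\lambda^2(\mathcal Q_\rho-\mathcal Q_\pi)\,w(\mathrm ds).
$$

**Step 1: balance the forces.** Let $\kappa_<$ and $\kappa_>$ be the contributions to $\kappa$ from $s<s_*$ and $s>s_*$. Both are positive and finite. By Lemma 3(i) and dominated convergence,
$$
G_\omega(\beta)\to\kappa_>(\delta-\bar\beta)-\kappa_<\beta_\omega
$$
uniformly in $\beta$. The limit is $L(\beta-\beta^0)$, where $\beta^0_\pm=\delta\kappa_>/\kappa\in(0,1)$ and the matrix $L$ has eigenvalues $-\kappa_<$ and $-\kappa$.

The continuous maps $\beta\mapsto\beta-L^{-1}G(\beta)$ thus converge uniformly to the constant $\beta^0$. For large $n$, Brouwer's theorem gives a zero $\beta^n$ of $G$, and $\beta^n\to\beta^0$. With this choice the gradient vanishes at every student atom, and
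$$
\bar u_\rho-\bar u_\pi\to\delta\kappa_</\kappa>0,\qquad V_\rho-V_\pi\to\eta\delta>0 .
$$

**Step 2: check the curvature.** By Lemma 3(iv), the scales below $s_*/5$ contribute $O(n^{-3})$ to $D_\omega$ and $Q_\omega$. Part (ii) and dominated convergence give
$$
Q_\omega\sim\eta\delta\,a^4\varepsilon^2\int_{s>s_*}s^{-2}\,w(\mathrm ds).
$$
Hence $0<Q_\omega\le Cn^{-3/2}\log^2n$ for large $n$.

Choose a bounded interval $[5s_*,s_1]$ charged by $w$. On it, $1\le\lambda\le\frac25\log n$ for large $n$, so (8) gives $\lambda^2h(\lambda)\ge cn^{-1/5}$. Since $h$ is positive everywhere, part (iii) yields
$$
D_\omega\ge cn^{-19/20}-Cn^{-1}\log^4n .
$$
The eigenvalues of the Hessian are $D_\omega-Q_\omega$ and $D_\omega+(n-1)Q_\omega$. Both are positive for large $n$, so $\rho^*$ sits in wells for $\pi^*$.

**Step 3: conclude.** We have $\rho^*(E_n)=1-2\eta$ and $\pi^*(E_n)=\eta$, and neither law charges $\partial E_n$. Apply Lemma 2 with $r$ so small that each ball lies in one open orthant. Its proof keeps the samples of $A$ in their own balls, so $\mathbb P(A^c)\le\eta$ leaves mass at least $1-3\eta$ in $E_n$. The local minimizer gives mass $1-2\eta$ to $E_n$. Taking for $\mathcal T$ and $\mathcal I$ small $W_2$-balls around $\pi^*$ and $\rho^*$ proves the theorem. ∎

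## Appendix C. Proofs of the convergence results

Both proofs compare a proximal step with the mixture $\mu=(1-\theta)\rho^k+\theta\pi$. Write $F_k=F(\rho^k\mid\pi)$. Comparing the first step with $\pi$ gives $F_1\le W_2^2(\rho^0,\pi)/2\tau$. The sequence $(F_k)_{k\ge1}$ is nonincreasing, so $e_k=F_k-F_{k+1}$ tends to zero. Minimality of $\rho^{k+1}$ and identity (3) give
$$
F_k+F(\pi\mid\mu)\le\frac{W_2^2(\mu,\rho^k)}{2\tau\theta}+\frac{e_k}\theta,\qquad k\ge1. \tag{11}
$$

### C.1 Proof of Theorem 3

**Lemma 4 (Holes have infinite cost).** *Let $\kappa=\infty$ and let $B$ be open. If $\nu(B)>0$ and $\mu^j(B)\to0$, then $F(\nu\mid\mu^j)\to\infty$.*

*Proof.* Choose $B(z,3r)\subset B$ with $\nu(B(z,r))=2\alpha>0$, and put $B'=B(z,2r)$. For all small $s$,
$$
\nu_s(B')\ge\alpha,\qquad\mu^j_s(B')\le\mu^j(B)+Ce^{-r^2/4s}.
$$
Data processing gives $\mathrm{KL}(\nu_s\mid\mu^j_s)\ge\alpha\log(1/\mu^j_s(B'))-\log2$. The lower limit in $j$ is therefore at least $\alpha r^2/4s-C$. Fatou's lemma concludes. ∎

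Taking the constant sequence $\mu^j=\pi$ shows that every law of finite energy is supported in $\Omega$.

**Lemma 5 (Relaying mass).** *Let $\pi$ be admissible and $\gamma>0$. There is a finite family $\mathcal B$ of open balls centered in $\Omega$ with the following property. For each $m>0$ there is $\theta\in(0,1)$ such that, if $\rho\in\mathcal P(\Omega)$ gives mass at least $m$ to every ball of $\mathcal B$, then $\mu=(1-\theta)\rho+\theta\pi$ satisfies*
$$
W_\infty(\mu,\rho)\le\gamma,\qquad W_2^2(\mu,\rho)\le\gamma\theta .
$$

*Proof.* Partition $\Omega$ into finitely many Borel cells $\Omega_i$ of diameter at most $\gamma_1$, and pick a point in each. Join every ordered pair of these points by a rectifiable curve in $\Omega$, and let $L$ bound the lengths. On each curve, mark $J\le L/\gamma_2+2$ points, including the endpoints, with spacing at most $\gamma_2$. Let $\mathcal B$ consist of the balls of radius $\gamma_2$ around all marked points.

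For the pair $(i,j)$, move mass $\theta\rho(\Omega_i)\pi(\Omega_j)$ simultaneously along every arrow of
$$
\rho(\cdot\mid\Omega_i)\to\rho(\cdot\mid B_1)\to\cdots\to\rho(\cdot\mid B_J)\to\pi(\cdot\mid\Omega_j).
$$
In total this removes $\theta\rho+\xi$ and delivers $\xi+\theta\pi$, where $\xi\le\theta(L/\gamma_2+2)\rho/m$. For small $\theta$ the removed measure is at most $\rho$, so we obtain a coupling of $\rho$ and $\mu$.

The two end moves have length at most $\gamma_1+\gamma_2$, and the others at most $3\gamma_2$. The quadratic cost is at most
$$
\theta\big[2(\gamma_1+\gamma_2)^2+9\gamma_2(L+\gamma_2)\big].
$$
Choose first $\gamma_1$ and then $\gamma_2$ small. ∎

*Proof of Theorem 3.* **Step 1: the iterates have no holes.** Apply (11) for large $k$ with $\theta_k=\sqrt{e_k}+1/k$, and call the mixture $\mu^k$. Since $W_2^2(\mu^k,\rho^k)\le\theta_k\operatorname{diam}(\Omega)^2$, the sequence $F(\pi\mid\mu^k)$ is bounded. As $\theta_k\to0$, Lemma 4 gives $\liminf_k\rho^k(B)>0$ for every open ball $B$ centered in $\Omega$.

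**Step 2: convergence.** Fix $\gamma>0$. By Step 1, Lemma 5 applies to all late iterates with one value of $\theta$. Then (11) gives $\lim_kF_k\le\gamma/2\tau$. Hence $F_k\to0$. Compactness of $\mathcal P(\Omega)$ and lower semicontinuity give $W_2(\rho^k,\pi)\to0$.

**Step 3: local minimizers.** Let $\rho$ minimize the energy on its $W_\infty$-ball of radius $r$, and suppose that $\operatorname{supp}\rho\ne\Omega$. By connectedness, some $x\in\operatorname{supp}\rho$ lies in the closure of $\Omega\setminus\operatorname{supp}\rho$. Set
$$
B=B(x,r/2),\qquad\nu=\rho|_{B^c}+\rho(B)\,\pi(\cdot\mid B).
$$
The law $\nu$ has finite energy by (3), and it charges the open set $B\setminus\operatorname{supp}\rho$. Each mixture $\mu=(1-\theta)\rho+\theta\nu$ is within $W_\infty$-distance $r$ of $\rho$. Minimality and (3) then give $F(\nu\mid\mu)\le F(\nu\mid\pi)$. This contradicts Lemma 4 as $\theta\to0$.

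Thus $\operatorname{supp}\rho=\Omega$. Lemma 5 with $\gamma=r$ and identity (3) give $F(\rho\mid\pi)\le(1-\theta)F(\rho\mid\pi)$, so $\rho=\pi$. ∎

### C.2 Proof of Theorem 4

We assume the hypotheses of Theorem 4, which imply $\kappa=\infty$. Constants may depend on $\Omega,\Lambda,w_0,S$. Let $\mathcal G$ be the class of functions $g\in C^1(\Omega)$ whose gradient is $2$-Lipschitz and bounded by $3\operatorname{diam}\Omega$.

**Lemma 6 (Coercivity from scale averaging).** *For every $\alpha>0$ there is $C_\alpha$ such that, for all $g\in\mathcal G$ and $\rho\in\mathcal P(\Omega)$,*
$$
\int g\,\mathrm d(\pi-\rho)\le\alpha F(\rho\mid\pi)+C_\alpha\int_\Omega|\nabla g|^2\,\mathrm dx .
$$

*Proof.* Subtract from $g$ its mean over $\Omega$. A bounded Lipschitz domain has a single extension operator that is bounded on all spaces $W^{k,p}$, $1\le p\le\infty$ [19, Ch. VI, Thm. 5]. With Poincaré's inequality, this extends $g$ to $\mathbb R^d$ so that
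$$
\|g\|_{W^{2,\infty}}\le C,\qquad\|g\|_{H^1}\le C\|\nabla g\|_{L^2(\Omega)}.
$$
By (2) and self-adjointness of $P_s$,
$$
\int g\,\mathrm d(\pi-\rho)=\int P_Sg\;\mathrm d(\pi_S-\rho_S)-\int_0^S\!\!\int\Delta P_sg\;\mathrm d(\pi_s-\rho_s)\,\mathrm ds. \tag{12}
$$
Write $K_s=\mathrm{KL}(\rho_s\mid\pi_s)$. Apply the entropy inequality $\int k\,\mathrm d\rho_s\le K_s+\int(e^k-1)\,\mathrm d\pi_s$ to $k=\pm\psi/\alpha$. Since $\pi_s\le\Lambda$, it gives
$$
\Big|\int\psi\,\mathrm d(\pi_s-\rho_s)\Big|\le\alpha K_s+C_\alpha\|\psi\|_{L^2}^2\qquad\text{whenever }|\psi|\le C .
$$
We use this for both terms of (12). By Plancherel's theorem,
$$
\int_0^S\|\Delta P_sg\|_{L^2}^2\,\mathrm ds=\int|\xi|^2\big(1-e^{-S|\xi|^2}\big)|\hat g(\xi)|^2\,\mathrm d\xi\le\|\nabla g\|_{L^2}^2 .
$$
Finally, $K_s$ is nonincreasing, so $K_S+\int_0^SK_s\,\mathrm ds\le CF(\rho\mid\pi)$. Rescaling $\alpha$ finishes the proof. ∎

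**Lemma 7 (Holes at all scales).** *For every $\alpha>0$ there is $C'_\alpha$ such that, for all $g\in\mathcal G$ and $\mu\in\mathcal P(\Omega)$,*
$$
\int_\Omega|\nabla g|^2\,\mathrm dx\le\alpha F(\pi\mid\mu)+C'_\alpha\int|\nabla g|^2\,\mathrm d\mu .
$$

*Proof.* Let $H(p,q)=p\log(p/q)-p+q\ge0$. For $x\in\Omega$ and $0<\ell\le\sqrt S$, set
$$
J(x,\ell)=\int_0^{\ell^2}\!\!\int_{B(x,\ell/2)}H(\pi_s,\mu_s)\,\mathrm dy\,\mathrm ds .
$$

**Step 1: one ball.** We claim that for every $T$ there is $\gamma>0$ such that
$$
\mu(B(x,\ell))\le\gamma\ell^d\quad\Longrightarrow\quad J(x,\ell)\ge T\ell^{d+2}. \tag{13}
$$
Translate and rescale space, keeping the values of densities unchanged, so that $x=0$ and $\ell=1$. The total masses play no role in this step. Put $p(s)=\pi_s(B(0,1/2))$ and $q(s)=\mu_s(B(0,1/2))$. Convexity of $\Omega$ and the density bounds give $c\le p(s)\le C$ for $s\le1$. By the log-sum inequality,
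$$
J\ge\int_0^1H(p(s),q(s))\,\mathrm ds.
$$

Suppose that $J\le T$. Since $H(p,q)\ge q/2-C$, some $s\in[1/2,1]$ satisfies $q(s)\le C_T$. This implies $\int e^{-2|z|^2}\mathrm d\mu(z)\le C_T$.

For $|y|\le1/2$, $|z|\ge1$ and $s\le1/32$, the heat kernel between $y$ and $z$ is at most
$$
Cs^{-d/2}e^{-|z|^2/8s}\le Ce^{-1/(32s)}e^{-2|z|^2}.
$$
Hence $q(s)\le\gamma+C_Te^{-1/(32s)}$ for these $s$. Since $H(p,q)\ge c\log^+(1/q)-C$, we obtain
$$
T\ge c\int_0^{1/32}\log^+\frac1{\gamma+C_Te^{-1/(32s)}}\,\mathrm ds-C .
$$
The right side tends to infinity as $\gamma\to0$, because $\int_0\mathrm ds/s$ diverges. This proves (13).

**Step 2: covering.** Let $\ell(x)=c_0|\nabla g(x)|$, with $c_0$ so small that $\ell$ is $\frac1{10}$-Lipschitz and at most $\sqrt S$ on $\Omega$. Vitali's lemma gives disjoint balls $B_i=B(x_i,\ell_i)$, with $x_i\in\Omega$ and $\ell_i=\ell(x_i)>0$, whose fivefold dilates cover $\{\ell>0\}$. On each dilate, $\ell_i/2\le\ell\le3\ell_i/2$. Thus
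$$
\int_\Omega\ell^2\,\mathrm dx\le C\sum_i\ell_i^{d+2}.
$$
The balls with $\mu(B_i)>\gamma\ell_i^d$ contribute at most $4\gamma^{-1}\int\ell^2\,\mathrm d\mu$ to this sum. By (13) and disjointness, the others contribute at most
$$
\frac1T\sum_iJ(x_i,\ell_i)\le\frac{F(\pi\mid\mu)}{w_0T}.
$$
Choose $T$ large. ∎

**Proposition 1 (Transport inequality for mixtures).** *For every $\tau>0$ there is $\theta\in(0,1)$ such that, for all $\rho\in\mathcal P(\Omega)$ and $\mu=(1-\theta)\rho+\theta\pi$,*
$$
W_2^2(\mu,\rho)\le\tau\theta\big[F(\rho\mid\pi)+F(\pi\mid\mu)\big].
$$

*Proof.* Let $(X,Y)$ be an optimal coupling of $(\rho,\mu)$, and put $\mathcal W=\mathbb E|Y-X|^2$. By the Knott–Smith criterion [20, Thm. 2.12], $Y\in\partial\varphi(X)$ almost surely for some lower semicontinuous convex function $\varphi$. Define
$$
g(z)=\min_x\Big\{\varphi(x)+\tfrac12|2z-x|^2\Big\}-|z|^2 .
$$
The minimum is a Moreau envelope evaluated at $2z$, so it is convex with $4$-Lipschitz gradient. Hence $\nabla g$ is $2$-Lipschitz. At $z=(X+Y)/2$ the minimizer is $X$, which gives $\nabla g(z)=Y-X$. In particular $g\in\mathcal G$.

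The Lipschitz bound along the segment from $X$ to $Y$ now yields
$$
g(Y)-g(X)\ge\tfrac12|Y-X|^2,\qquad|\nabla g(Y)|\le2|Y-X| .
$$
Taking expectations,
$$
\mathcal W\le2\theta\int g\,\mathrm d(\pi-\rho),\qquad\int|\nabla g|^2\,\mathrm d\mu\le4\mathcal W .
$$
Apply Lemma 6 with $\alpha=\tau/4$, and then Lemma 7 with $\alpha'=\tau/(4C_\alpha)$. We get
$$
\mathcal W\le\frac{\tau\theta}2\big[F(\rho\mid\pi)+F(\pi\mid\mu)\big]+8\theta\,C_\alpha C'_{\alpha'}\mathcal W .
$$
The constants do not depend on $\theta$. Choosing $\theta\le1/(16C_\alpha C'_{\alpha'})$ absorbs the last term. ∎

*Proof of Theorem 4.* For $k\ge1$ the iterates have finite energy, so they lie in $\mathcal P(\Omega)$. Inserting Proposition 1 into (11) gives $e_k\ge\theta F_k/2$. Thus $F_{k+1}\le(1-\theta/2)F_k$, which is the stated rate.

For the last assertion, a $1$-Lipschitz test function on $\Omega$ can be shifted and extended to a bounded $1$-Lipschitz function on $\mathbb R^d$. Smoothing it and applying Pinsker's inequality gives, for $0<s\le S$,
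$$
W_1(\rho^k,\pi)\le C\sqrt s+C\sqrt{\mathrm{KL}(\rho^k_s\mid\pi_s)}\le C\sqrt s+C\sqrt{F_k/(w_0s)} .
$$
Take $s=\sqrt{F_k}$ when $0<F_k\le S^2$. In the remaining cases the bound is immediate, since either $\rho^k=\pi$ or $W_1\le\operatorname{diam}\Omega\le CF_k^{1/4}$. ∎
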